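# Long-Horizon Bayesian Risk Markov Decision Processes Double the Risk Premium and Can Bet Against Their Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the infinite-horizon Bayesian risk Markov decision process (BR-MDP) when the effective horizon $1/(1-\gamma)$ grows together with the data size $N$. Existing asymptotic results fix the discount factor or freeze the posterior, and so miss the effect of anticipated learning. We prove that the rescaled optimal value converges to the solution of a semilinear parabolic equation indexed by $\lambda=\lim N(1-\gamma)$. Two consequences follow for long horizons ($\lambda=0$). If the true MDP has a unique optimal policy, the risk premium is exactly twice the static one, regardless of the number of states, the parameter dimension and the coherent risk measure. If there are ties, the optimal policy can select the tied action with the highest posterior expected cost. When betting on a coin, it backs the less frequent side exactly where a static risk-averse planner would abstain.

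## 1 Introduction

The parameters of a Markov decision process (MDP) are usually estimated from limited data, and a planner may want protection against the estimation error. The BR-MDP of Lin, Ren, and Zhou (2022) provides it by applying a risk measure to the current posterior at every stage. Lin and Zhou (2025) extend this formulation to the infinite horizon. They show that, for a fixed discount factor, its value approaches the true value as the data size $N$ grows.

Their model has two time scales. The planner looks about $1/(1-\gamma)$ steps ahead, and the posterior changes substantially over about $N$ steps. Their experiments use $\gamma=0.95$ with $N=10$ and $N=1000$, so both orderings occur. We ask what the formulation does when the horizon is the longer scale: **how much protection does it buy, and which decisions does it recommend?**

A heuristic suggests the first answer. After $t$ observations, the risk measure shifts the mean of the next observation by $\kappa t^{-1/2}$, where $\kappa$ is the risk of a standard normal variable. Bayes' rule treats this observation as evidence, so the posterior mean moves permanently by $\kappa t^{-3/2}$. Summing over $t\ge N$ gives $2\kappa N^{-1/2}$, twice the static shift.

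We make three contributions. First, we derive the joint scaling limit of the optimal value for unichain MDPs, allowing ties between policies. Second, we compute the risk premium for every ratio of the two time scales. Its long-horizon limit is twice the static premium, and is never smaller if the initial information is unbalanced. Third, we identify the limiting optimal actions in repeated decision problems and locate the region in which they oppose the data.

Section 2 reviews the literature and the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Background

### 2.1 Related Literature

For static problems, Wu, Zhu, and Zhou (2018) show that the Bayesian risk objective is asymptotically a posterior mean plus a multiple of the standard error. For dynamic problems with posterior updates, Ma, Chen, and Xu (2024) prove consistency and error bounds at a fixed discount factor. Shapiro et al. (2023) obtain the $N^{-1/2}$ rate for a risk-neutral model with a frozen posterior.

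The closest result is by Wang and Zhou (2025), who derive the asymptotic normal law and the bias of the Bayesian risk value under conditional value-at-risk (CVaR). Their posterior is frozen inside the Bellman equation, and their discount factor is fixed. Their bias corresponds to our endpoint $\lambda=\infty$. To our knowledge, the regime $\lambda<\infty$ has not been analyzed.

Without learning, Iancu, Petrik, and Subramanian (2015) compare nested and static risk measures, and Stadje (2010) and Chen and Epstein (2022) obtain nonlinear diffusion limits of nested evaluations.

The hedging motive behind our policy result is known in economics. Epstein and Schneider (2007) find it in a multiple-priors portfolio example, where it can lead a long-horizon investor to contrarian positions; see also Chen, Ju, and Miao (2014). We prove that it arises in BR-MDPs for a general class of risk measures and determine its exact asymptotic extent.

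Our proofs adapt the perturbed test function method (Evans 1989) and the stability argument for monotone schemes (Barles and Souganidis 1991). The gradient estimate is a discrete analogue of the formula of Elworthy and Li (1994).

### 2.2 Preliminary: Bayesian Risk MDPs

The state and action spaces $\mathcal S,\mathcal A$ are finite, the next state is $s'=g(s,a,\xi)$, and the cost $C(s,a,\xi)$ is bounded. The randomness $\xi\sim f(\cdot;\theta)$ is observed, and it updates the belief $\mu$ to $\mu'$ by Bayes' rule. The optimal value is the unique bounded solution of

$$V^*(s,\mu)=\min_a\rho_\mu\mathbb E_\theta\big[C(s,a,\xi)+\gamma V^*(s',\mu')\big].\tag{1}$$

The operator in (1) is a monotone contraction, so bounded sub- and supersolutions bound $V^*$ (Lin and Zhou 2025).

**Assumption 2.1.**

1. The family $f(\xi;\theta)=\exp(\theta^\top T(\xi)-\Lambda(\theta))$ is a minimal exponential family. The set $\Theta\subset\mathbb R^d$ is compact and convex, lies in the interior of the natural parameter space, and has the true parameter $\theta^c$ in its interior. We normalize so that $\theta^c=0$, $\mathbb E_0T=0$ and $\operatorname{Cov}_0T=I$.
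2. Every policy $\pi:\mathcal S\to\mathcal A$ has a single recurrent class. This property does not depend on $\theta$.
3. Beliefs have densities on $\Theta$ of the form
$$\mu_{k,z}(\theta)\propto p_0(\theta)\exp\big(\theta^\top z-NB(\theta)-k\Lambda(\theta)\big),\qquad k=0,1,\dots,\quad z\in\mathbb R^d.$$
Here $p_0$ is continuous and positive, $B$ is $C^2$ with positive definite Hessian, and $\nabla B(0)=0$. We put $J=\nabla^2B(0)$.

The initial belief has $k=0$, and Bayes' rule maps $(k,z)$ to $(k+1,z+T(\xi))$. A dataset of $N$ observations of $\xi$ gives $B=\Lambda$ and $J=I$. Other choices of $J$ describe, for example, independent components observed unequal numbers of times. Throughout,

$$t=N+k,\qquad \tau=k/N,\qquad \Sigma_\tau=(J+\tau I)^{-1},\qquad x=\Sigma_\tau z/\sqrt N.$$

Under $\mu_{k,z}$, the vector $\sqrt N\theta$ is approximately $\mathcal N(x,\Sigma_\tau)$. The letter $K$ denotes constants independent of $N,k,z,\gamma$.

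### 2.3 Preliminary: Risk Measure

Let $\rho$ be a law-invariant coherent risk measure that is finite on $L^q$ of an atomless probability space, for some $1\le q<\infty$. Then (Shapiro, Dentcheva, and Ruszczyński 2021, Chapter 6)

$$\mathbb EX\le\rho(X),\qquad|\rho(X)-\rho(Y)|\le K\|X-Y\|_q.\tag{2}$$

Let $\kappa$ be the risk of a standard normal variable, and assume $\kappa>0$. Write $\varphi,\Phi$ for the standard normal density and distribution function. For $\mathrm{CVaR}_\alpha$ we have $\kappa=\varphi(\Phi^{-1}(\alpha))/(1-\alpha)$.

## 3 Scaling Limit and Analysis

### 3.1 Bounds Uniform in the Discount Factor

For a function $Y$ of $\xi$, write $\mathcal RY=\rho_\mu\mathbb E_\theta Y$ with $\mu=\mu_{k,z}$.

**Lemma 3.1 (One-Step Risk).** Let $|Y|\le b(1+|T|)^3$ and $y=\mathbb E_0[YT]$.

(a) $0\le\mathcal RY-\mathbb E_\mu\mathbb E_\theta Y\le Kb\,t^{-1/2}$.

(b) For each $L$ there is a sequence $\epsilon_N\to0$, independent of $Y$, such that for $k\le LN$ and all $z$,
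$$\Big|\mathcal RY-\mathbb E_0Y-\frac{x^\top y+\kappa|\Sigma_\tau^{1/2}y|}{\sqrt N}\Big|\le\frac{b\,\epsilon_N(1+|x|^2)}{\sqrt N}.$$

Let $c^*(\theta)$ be the optimal average cost when $\theta$ is known. The next result controls the entire infinite nesting.

**Proposition 3.2.** For all $\gamma,s,k,z$,
$$\big|(1-\gamma)V^*(s,\mu_{k,z})-\mathbb E_{\mu_{k,z}}c^*(\theta)\big|\le K\big(t^{-1/2}+1-\gamma\big).$$

### 3.2 The Limit Equation

Put $c_0=c^*(0)$, and let $h$ solve the average-cost optimality equation of the true MDP (Puterman 1994, Chapter 8). That is,
$$\Delta(s,a):=\mathbb E_0[C(s,a,\xi)+h(s')]-h(s)-c_0$$
has minimum zero over $a$ for every $s$. Let $\mathcal A_0(s)$ be the set of minimizers and $\Pi_0=\prod_s\mathcal A_0(s)$. Let $\nu_\pi$ be the stationary law of $\pi$ at $\theta=0$. Define

$$u(s,a)=\mathbb E_0[(C(s,a,\xi)+h(s'))T],\qquad v_\pi=\sum_s\nu_\pi(s)u(s,\pi(s)),\qquad G(x)=\min_{\pi\in\Pi_0}v_\pi^\top x.$$

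**Definition 3.3 (Limit Operator).** For $0\le\lambda<\infty$, let

$$\ell_\lambda(s,a;\tau,x,p)=\lambda u(s,a)^\top x+\kappa\big|\Sigma_\tau^{1/2}\big(\lambda u(s,a)+\Sigma_\tau p\big)\big|,$$

$$H_\lambda(\tau,x,p)=\min_{\pi\in\Pi_0}\sum_s\nu_\pi(s)\,\ell_\lambda(s,\pi(s);\tau,x,p),$$

$$\mathcal L_\lambda W=\partial_\tau W+\tfrac12\operatorname{tr}(\Sigma_\tau^2\nabla^2W)-\lambda W+H_\lambda(\tau,x,\nabla W).$$

A classical solution of $\mathcal L_\lambda W=0$ on $[0,\infty)\times\mathbb R^d$ is *regular* if $W-G$ and $\nabla W$ are bounded and uniformly continuous on each strip $[0,L]\times\mathbb R^d$, and $\sup_x|W(\tau,x)-G(x)|\to0$ as $\tau\to\infty$. For $\lambda=\infty$, set

$$W_\infty(\tau,x)=\min_{\pi\in\Pi_0}\Big\{v_\pi^\top x+\kappa\sum_s\nu_\pi(s)\big|\Sigma_\tau^{1/2}u(s,\pi(s))\big|\Big\}.$$

The norm in $\ell_\lambda$ contains two exposures to the unknown parameter. The term $\lambda u$ comes from the current cost and transition, and $\Sigma_\tau p$ comes from the belief update. They can reinforce or offset each other.

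From now on $\gamma=\gamma_N<1$ satisfies

$$\sqrt N(1-\gamma_N)\to0,\qquad\lambda_N:=N(1-\gamma_N)\to\lambda\in[0,\infty].\tag{3}$$

The horizon may grow arbitrarily fast. Define
$$U_N(s,k,z)=\sqrt N\big((1-\gamma_N)V^*(s,\mu_{k,z})-c_0\big).$$

**Theorem 3.4.** For $\lambda<\infty$ there is a unique regular solution $W_\lambda$. For every $\lambda\in[0,\infty]$ and every $L$,
$$\sup_{s,\;k\le LN,\;z}\frac{|U_N(s,k,z)-W_\lambda(\tau,x)|}{1+|x|^2}\longrightarrow0.$$

### 3.3 The Risk Premium

Let the initial beliefs be $\mu_{0,z_N}$, with $J^{-1}z_N/\sqrt N\to x$. Our benchmark is the static value $\min_{\pi:\mathcal S\to\mathcal A}\rho_{\mu_{0,z_N}}(V^\pi_\theta(s))$, where $V_\theta^\pi$ is the discounted cost of $\pi$ under $\theta$.

**Theorem 3.5.** Suppose $\Pi_0=\{\pi\}$ and $v:=v_\pi\ne0$. Write $u_s=u(s,\pi(s))$. Then
$$(1-\gamma_N)V^*(s,\mu_{0,z_N})=c_0+\frac{v^\top x+\kappa\,\Gamma(\lambda)+o(1)}{\sqrt N},$$
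where
$$\Gamma(\lambda)=\int_0^\infty e^{-\lambda\tau}\sum_s\nu_\pi(s)\big|\Sigma_\tau^{1/2}(\lambda u_s+\Sigma_\tau v)\big|\,d\tau,\qquad\Gamma(\infty)=\sum_s\nu_\pi(s)|J^{-1/2}u_s|.$$
The static value has the same expansion with $\sigma=|J^{-1/2}v|$ in place of $\Gamma(\lambda)$. Moreover,
$$2\le\frac{\Gamma(0)}{\sigma}\le\min\Big\{2\sqrt d,\ \sqrt{4+2\log\operatorname{cond}(J)}\Big\},$$
with equality on the left if and only if $v$ is an eigenvector of $J$. In particular, **$\Gamma(0)=2\sigma$ whenever the initial belief comes from $N$ observations of $\xi$.**

Here $\operatorname{cond}(J)$ is the ratio of the largest to the smallest eigenvalue of $J$.

For independent data, $z_N/\sqrt N$ is asymptotically standard normal, while the normalized true optimal value is $c_0+o(N^{-1/2})$. The long-horizon BR-MDP value is therefore an upper confidence bound for the true value, with asymptotic level $\Phi(2\kappa)$ in every MDP covered by the theorem. For $\mathrm{CVaR}_{0.5}$ this level is already $0.945$.

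### 3.4 Optimal Decisions

We now take a single state and drop $s$ from the notation. Actions then affect neither the future state nor the future information. Both a risk-neutral Bayesian and a planner with a frozen posterior act myopically in this setting.

**Theorem 3.6.** Suppose $|\mathcal S|=1$, $T$ is bounded and $\lambda<\infty$. Let $J^{-1}z_N/\sqrt N\to x$ and $p=\nabla W_\lambda(0,x)$. For large $N$, every optimal action at $\mu_{0,z_N}$ lies in $\mathcal A_0$, and it minimizes over $\mathcal A_0$ the function

$$\begin{cases}\ell_\lambda(a;0,x,p)&\text{if }\lambda>0,\\[2pt] u(a)^\top\Big(x+\kappa\dfrac{J^{-2}p}{|J^{-3/2}p|}\Big)&\text{if }\lambda=0\text{ and }p\ne0.\end{cases}$$

For $\lambda=0$ the criterion is linear in $u(a)$. The static penalty $\kappa|J^{-1/2}u(a)|$ for an action's own uncertainty has disappeared. The planner acts as a risk-neutral one with a shifted estimate, and the shift can reverse the sign of that estimate.

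**Corollary 3.7.** In Theorem 3.6 let $d=J=1$ and $\lambda=0$. Suppose
$$u_-:=\min_{\mathcal A_0}u<0<u_+:=\max_{\mathcal A_0}u.$$
With $\mathsf m=\varphi/(1-\Phi)$, let $x^*$ be the unique root of
$$|u_-|\,\mathsf m(x^*-2\kappa)=u_+\,\mathsf m(-x^*-2\kappa).$$
For $x\ne x^*$ and large $N$, optimal actions minimize $u(a)\big(x-\kappa\operatorname{sgn}(x-x^*)\big)$ over $\mathcal A_0$.

They therefore **maximize** the limiting posterior expected cost $u(a)x$ over $\mathcal A_0$ for all $x\in(0,\kappa)$ if $x^*\le0$, and for all $x\in(-\kappa,0)$ if $x^*\ge0$.

## 4 Numerical Examples

The numbers below come from explicit formulas rather than simulation.

**Learning can raise the premium.** With one state and $J=I$, integration by parts gives
$$\Gamma(\lambda)/\sigma=2-\int_0^\infty\lambda e^{-\lambda\tau}(1+\tau)^{-1/2}\,d\tau.$$
For $\lambda=10,\,1,\,0.1,\,0.01$, the ratio is $1.04,\,1.24,\,1.59,\,1.84$.

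**Learning can also lower it substantially.** Let $\xi\in\{\pm1\}^d$ consist of independent coins with separate unknown biases, all fair under $\theta^c$. The state cycles through $1,\dots,d$, and state $s$ charges $\xi_s$. With $J=I$, the $u_s$ are the coordinate vectors and $\sigma=d^{-1/2}$. Hence $\Gamma(\infty)/\sigma=\sqrt d$, whereas $\Gamma(0)/\sigma=2$. Anticipated learning removes the cost of guarding each state separately.

**The planner bets against its data.** Consider a two-sided variant of the betting problem of Lin, Ren, and Zhou (2022), with $T=\xi\in\{\pm1\}$, $a\in\{-1,0,1\}$ and cost $-a\xi$. Here $x$ is the z-score of the observed tosses, $u(a)=-a$ and $x^*=0$.

The static planner minimizes $-ax+\kappa|a|$, so it abstains when $|x|<\kappa$. By Corollary 3.7, the long-horizon BR-MDP plays
$$a=-\operatorname{sgn}x\quad\text{if }0<|x|<\kappa,\qquad a=\operatorname{sgn}x\quad\text{if }|x|>\kappa.$$
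A fair coin is the worst case for future profits, and the minority outcome is evidence of fairness. Betting on that outcome insures against the bad news.

The theorems concern arbitrary deterministic sequences of beliefs, so they also apply to data drawn with parameter $b/\sqrt N$. Then $x\sim\mathcal N(b,1)$ in the limit, and the probability of backing the favorable side tends to
$$\Phi(b-\kappa)+\Phi(-b)-\Phi(-b-\kappa).$$
This equals $1/2$ at $b=0$, with derivative $2\varphi(\kappa)-\varphi(0)$. For small $b>0$, the bet is thus worse than a random guess whenever $\kappa>\sqrt{2\log2}\approx1.18$. Both CVaR levels used by Lin and Zhou (2025) qualify: $\kappa\approx1.40$ at $\alpha=0.8$, and $\kappa\approx2.06$ at $\alpha=0.95$.

| Approach | Favorable side | Abstains | Unfavorable side |
|---|---|---|---|
| Risk-neutral | 0.841 | 0 | 0.159 |
| Static CVaR | 0.144 | 0.855 | 0.001 |
| BR-MDP, $\lambda=0$ | 0.302 | 0 | 0.698 |

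*Table 1: Limiting distribution of the first action for $b=1$ and $\alpha=0.95$.*

**Reversal also occurs at an ordinary discount factor.** Use the same bets with $\gamma=0.95$, $\mathrm{CVaR}_{0.8}$ and two possible coins. One always lands heads and has prior mass $0.8$. The other lands heads with probability $0.4$. A tail reveals the second coin, whose value is $-4$.

After a head, consider betting heads until the first tail, and betting tails thereafter. After $j$ further heads, the second coin has posterior mass at most $0.1\cdot0.4^j$. The dual representation of CVaR multiplies this mass by at most $5$. A tail therefore ever occurs with distorted probability at most $\sum_{j\ge0}0.3\cdot0.4^j=1/2$. The cost is $-20$ if no tail occurs and is negative in expectation otherwise. So the value after a head is at most $-10$.

The discounted continuation values thus differ by at least $5.7$, while the two outcomes of any bet differ in cost by at most $2$. For every action, CVaR then puts all weight on the second coin. The unique optimal first action is to bet on tails, although heads has predictive probability $0.88$.

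## 5 Conclusion

The large-sample behavior of the infinite-horizon BR-MDP depends on $N(1-\gamma)$. When this quantity is small, the planner mainly guards against future belief updates. This doubles the static premium when the optimal policy is unique, and it can reverse decisions near ties.

Our value results cover unichain MDPs, exponential families and coherent risk measures, and they give no convergence rate. The description of optimal actions is proved only for one-state problems with a bounded sufficient statistic. Extending it to general MDPs, and to observations that depend on the action, remains open.

## References

- Barles, G., and Souganidis, P. E. 1991. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4.
- Chen, H., Ju, N., and Miao, J. 2014. Dynamic asset allocation with ambiguous return predictability. *Review of Economic Dynamics* 17.
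- Chen, Z., and Epstein, L. G. 2022. A central limit theorem for sets of probability measures. *Stochastic Processes and their Applications* 152.
- Elworthy, K. D., and Li, X.-M. 1994. Formulae for the derivatives of heat semigroups. *Journal of Functional Analysis* 125.
- Epstein, L. G., and Schneider, M. 2007. Learning under ambiguity. *Review of Economic Studies* 74.
- Evans, L. C. 1989. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh A* 111.
- Iancu, D. A., Petrik, M., and Subramanian, D. 2015. Tight approximations of dynamic risk measures. *Mathematics of Operations Research* 40.
- Lieberman, G. M. 1996. *Second Order Parabolic Differential Equations*. World Scientific.
- Lin, Y., Ren, Y., and Zhou, E. 2022. Bayesian risk Markov decision processes. *NeurIPS*.
- Lin, Y., and Zhou, E. 2025. Approximate bilevel difference convex programming for Bayesian risk Markov decision processes. *AAAI*; arXiv:2301.11415.
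- Ma, W., Chen, Z., and Xu, H. 2024. A Bayesian composite risk approach for stochastic optimal control and Markov decision processes. arXiv:2412.16488.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Shapiro, A., Dentcheva, D., and Ruszczyński, A. 2021. *Lectures on Stochastic Programming*, 3rd ed. SIAM.
- Shapiro, A., Zhou, E., Lin, Y., and Wang, Y. 2023. Episodic Bayesian optimal control with unknown randomness distributions. arXiv:2308.08478.
- Stadje, M. 2010. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. *Insurance: Mathematics and Economics* 47.
- Wang, Y., and Zhou, E. 2025. Online Bayesian risk-averse reinforcement learning. arXiv:2509.14077.
- Wu, D., Zhu, H., and Zhou, E. 2018. A Bayesian risk approach to data-driven stochastic optimization: formulations and asymptotics. *SIAM Journal on Optimization* 28.

## Appendix: Technical Proofs

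Write $\delta=1-\gamma$ and $\beta=\sqrt N\delta=\lambda_N/\sqrt N$. Fix a reference state $s_0$.

**Lemma A.1 (Posterior).**

(a) Under $\mu_{k,z}$, for every $r\ge1$,
$$\|\theta-\mathbb E\theta\|_r\le K_rt^{-1/2},\qquad\|\theta\|_r\le K_r(1+|x|)N^{-1/2}.$$

(b) Uniformly in $k\le LN$ and $z$, the Wasserstein-$q$ distance between the law of $\sqrt N\theta$ and $\mathcal N(x,\Sigma_\tau)$ is $o(1)(1+|x|^2)$.

*Proof.* (a) The function $NB(\theta)+k\Lambda(\theta)-\theta^\top z$ is $b_0t$-strongly convex on $\Theta$ for some $b_0>0$, and its gradient at $0$ is $-z$. Its minimizer $\theta_*$ on $\Theta$ therefore satisfies $|\theta_*|\le|z|/(b_0t)\le K|x|/\sqrt N$.

First omit $p_0$ and use polar coordinates around $\theta_*$. Given the direction, the radius $R$ has density proportional to $R^{d-1}e^{-b_0tR^2/2}$ times a nonincreasing function. It is thus stochastically dominated by the norm of $\mathcal N(0,I/(b_0t))$. Restoring $p_0$ multiplies expectations of nonnegative functions by at most $\max p_0/\min p_0$.

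(b) Along any sequence on which $(\tau,x)$ converges, the density of $\zeta=\sqrt N\theta$, divided by its value at $0$, converges pointwise to
$$\exp\big(\zeta^\top\Sigma_\tau^{-1}x-\tfrac12\zeta^\top\Sigma_\tau^{-1}\zeta\big).$$
It is dominated by $Ke^{K|\zeta|-b_0|\zeta|^2/2}$, so the laws converge with all moments. The distance therefore tends to zero uniformly for bounded $x$. By (a) it is always at most $K(1+|x|)$, which handles large $x$. ∎

**Lemma A.2 (Known Parameter).** Let $c_\pi(\theta)$ be the average cost of $\pi$, and let $\phi_\pi(s,\theta)=\delta V_\theta^\pi(s)$. Then $c_\pi$ is smooth, $\phi_\pi$ is Lipschitz in $\theta$ uniformly in $\gamma$, and $|\phi_\pi-c_\pi|\le K\delta$. Moreover,
$$c^*(\theta)=c_0+G(\theta)+O(|\theta|^2).$$

*Proof.* Consider the linear system in $(m,w)$ given by
$$m+w(s)=\mathbb E_\theta[C(s,\pi(s),\xi)+\gamma w(s')],\qquad w(s_0)=0.$$
It is nonsingular for $\gamma<1$, and also for $\gamma=1$ by the unichain assumption. Its solution is therefore smooth on $\Theta\times[0,1]$. Since $\phi_\pi=m+\delta w$, and $m=c_\pi$ at $\gamma=1$, the first claims follow.

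Let $\nu_{\pi,\theta}$ be the stationary law under $\theta$, which is likewise smooth. Then
$$c_\pi(\theta)-c_0=\sum_s\nu_{\pi,\theta}(s)\big[\Delta(s,\pi(s))+\theta^\top u(s,\pi(s))+O(|\theta|^2)\big].$$
For $\pi\in\Pi_0$ this equals $v_\pi^\top\theta+O(|\theta|^2)$. Any other policy either has $c_\pi(0)>c_0$, or agrees on its recurrent class with a member of $\Pi_0$ and has the same average cost for all $\theta$. Minimizing over $\pi$ gives the expansion near $0$, and boundedness extends it to $\Theta$. ∎

### Proof of Lemma 3.1

The first two derivatives of $\theta\mapsto\mathbb E_\theta Y$ are bounded by $Kb$ on $\Theta$, and its gradient at $0$ is $y$. Part (a) follows from (2) and Lemma A.1(a).

For (b), the first-order Taylor remainder has $L^q$ norm at most $Kb(1+|x|^2)/N$. The risk of $\mathcal N(x^\top y,\,y^\top\Sigma_\tau y)$ is $x^\top y+\kappa|\Sigma_\tau^{1/2}y|$. Now apply (2) to a coupling from Lemma A.1(b). ∎

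### Proof of Proposition 3.2

The function $\delta V^*$ solves (1) with cost $\delta C$. Let $\phi_*=\min_\pi\phi_\pi$ and $M_*(s,\mu)=\mathbb E_\mu\phi_*(s,\theta)$. By (2), the tower property and the Bellman equation for known $\theta$, every action satisfies
$$\mathcal R[\delta C+\gamma M_*(s',\mu')]\ge\mathbb E_\mu\mathbb E_\theta[\delta C+\gamma\phi_*(s',\theta)]\ge M_*(s,\mu).$$
Thus $\delta V^*\ge M_*\ge\mathbb E_\mu c^*-K\delta$.

For the upper bound, fix $\pi$ and put $M_\pi(s,k,z)=\mathbb E_{\mu_{k,z}}\phi_\pi(s,\theta)$. It varies by at most $K\delta$ across states, and
$$|\nabla_zM_\pi|=|\operatorname{Cov}_\mu(\phi_\pi,\theta)|\le K/t.$$
Under the action $\pi(s)$, the variable $Y=\delta C+\gamma M_\pi(s',k+1,z+T)$ is therefore within $K(\delta+1/t)(1+|T|)$ of a constant. Also $\mathbb E_\mu\mathbb E_\theta Y=M_\pi(s,k,z)$. Lemma 3.1(a) gives
$$\mathcal RY\le M_\pi+K(\delta+1/t)t^{-1/2}\le M_\pi+K'\big(t^{-1/2}-\gamma(t+1)^{-1/2}\big).$$
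Hence $M_\pi+K't^{-1/2}$ is a supersolution. Choosing $\pi$ average-optimal at the posterior mean gives $M_\pi\le\mathbb E_\mu c^*+K(t^{-1/2}+\delta)$, by Lemmas A.1 and A.2. ∎

### Proof of Theorem 3.4

**Step 1: Existence.** Write $H_\lambda=\lambda G+Q$. The function $Q$ is Lipschitz in $(x,p)$, and
$$0\le Q\le K\big(\lambda(1+\tau)^{-1/2}+|p|(1+\tau)^{-3/2}\big).$$
Let $P_{\tau,r}$ be Gaussian convolution with covariance $\int_\tau^r\Sigma_{r'}^2\,dr'=\Sigma_\tau-\Sigma_r$. On $[0,L]$, consider

$$W^L(\tau)=e^{-\lambda(L-\tau)}P_{\tau,L}G+\int_\tau^Le^{-\lambda(r-\tau)}P_{\tau,r}\big[\lambda G+Q(r,\cdot,\nabla W^L(r))\big]\,dr.\tag{4}$$

Since $\|\nabla P_{\tau,r}\psi\|_\infty\le K_L(r-\tau)^{-1/2}\|\psi\|_\infty$, Picard iteration on the gradient converges to a solution with bounded gradient. We use the standard interior gradient Hölder estimates, Schauder estimates and maximum principle for uniformly parabolic equations (Lieberman 1996). They show that $W^L$ solves $\mathcal L_\lambda W^L=0$ classically for $\tau<L$.

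Put $\bar v=\max_{\pi\in\Pi_0}|v_\pi|$. In $x$, the function $G$ is $\bar v$-Lipschitz and $H_\lambda$ is $\lambda\bar v$-Lipschitz. Comparing $W^L(\tau,x+y)-\bar v|y|$ with $W^L(\tau,x)$ gives $|\nabla W^L|\le\bar v$. Then (4) yields $|W^L-G|\le K(1+\tau)^{-1/2}$, uniformly in $L$.

Comparison now gives $|W^L-W^{L'}|\le KL^{-1/2}$ on $[0,L]$ for $L'>L$. The source term $\lambda(W^L-G)-Q$ is uniformly bounded, so the interior estimates on any fixed strip are uniform in $x$ and in large $L$. The limit as $L\to\infty$ is a regular solution.

We next prove convergence to an arbitrary regular solution $W$, which also proves uniqueness. If $\lambda=\infty$, take $W=W_\infty$.

**Step 2: Smoothing.** Fix an integer $L$ and $\eta>0$. There is a function $w$ on $[0,L]\times\mathbb R^d$ such that $|w-W|\le\eta$, the derivatives $\nabla w,\nabla^2w,\nabla^3w,\partial_\tau\nabla w$ are bounded, $\partial_\tau w$ is bounded and uniformly continuous, and

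$$|\mathcal L_{\lambda_N}w|\le(\eta+o(1))(1+\lambda_N)(1+|x|^2).\tag{5}$$

For $\lambda<\infty$, mollify $W$ in $x$. This commutes with the linear part of the equation, and uniform continuity controls the nonlinear part. The equation itself gives the required bounds on time derivatives. For $\lambda=\infty$, mollify the Lipschitz function $W_\infty$ in both variables, and note that $\lambda_N^{-1}\mathcal L_{\lambda_N}w\to W_\infty-w$ uniformly.

Constants in Steps 3 and 4 may depend on $L$ and $w$.

**Step 3: The corrector.** At each $(\tau,x)$, put $\ell(s,a)=\ell_{\lambda_N}(s,a;\tau,x,\nabla w)$. Let $\chi$ solve the unichain optimality equation

$$H_{\lambda_N}(\tau,x,\nabla w)+\chi(s)=\min_{a\in\mathcal A_0(s)}\{\ell(s,a)+\mathbb E_0\chi(s')\},\qquad\chi(s_0)=0.\tag{6}$$

The solution is unique. Otherwise, the sets on which the difference of two solutions is maximal and minimal would be disjoint, and each would be closed under one of the two greedy policies. Combining these policies would contradict the unichain assumption.

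The map $\ell\mapsto\chi$ is linear on each of finitely many closed polyhedral cones, one per greedy policy, and these cones cover the space. Hence it is Lipschitz. It is also unchanged when a constant is added to $\ell$.

The oscillation of $\ell$ over all $(s,a)$ is at most $K\lambda_N(1+|x|)$, so $|\chi|\le K\lambda_N(1+|x|)$. In addition, $\chi$ is $K(1+\lambda_N)$-Lipschitz in $(\tau,x)$. Define
$$\widetilde U(s,k,z)=w(\tau,x)+\beta h(s)+\chi(s;\tau,x)/N.$$

**Step 4: Consistency.** Equation (1) reads

$$U_N(s,k,z)=\min_a\mathcal R\big[\beta(C-c_0)+\gamma U_N(s',k+1,z+T)\big].\tag{7}$$

The next value of $x$ is

$$x'=x+\Sigma_{\tau+1/N}\big(T/\sqrt N-x/N\big).\tag{8}$$

Call a term *negligible* if it is uniformly bounded by $o(1)\frac{1+\lambda_N}{N}(1+|x|^2)(1+|T|)^3$. Removing such a term changes $\mathcal R$ by $o(1)\frac{1+\lambda_N}N(1+|x|^2)$.

Let $Y=\beta(C-c_0)+\gamma\widetilde U(s',k+1,z+T)$. Expand $w$ to second order in the $T$ part of (8), and to first order in the remaining increments. Since $\beta\to0$, up to negligible terms,

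$$\begin{aligned}Y={}&w+\beta\big(C+h(s')-c_0\big)+N^{-1/2}\nabla w^\top\Sigma_\tau T\\&+\frac1N\Big[\partial_\tau w-\lambda_Nw-\nabla w^\top\Sigma_\tau x+\tfrac12T^\top\Sigma_\tau\nabla^2w\,\Sigma_\tau T+\chi(s';\tau,x)\Big].\end{aligned}$$

By Lemma A.1(a), replacing the second line by its $\mathbb E_0$-mean changes $\mathcal RY$ negligibly. Apply Lemma 3.1(b) to the first line without the constant $w$, taking
$$b=K(1+\lambda_N)/\sqrt N,\qquad y=(\lambda_Nu(s,a)+\Sigma_\tau\nabla w)/\sqrt N.$$
The terms $\nabla w^\top\Sigma_\tau x$ cancel. Up to a negligible error,

$$\mathcal RY=w+\beta h(s)+\beta\Delta(s,a)+\frac1N\Big[\partial_\tau w-\lambda_Nw+\tfrac12\operatorname{tr}(\Sigma_\tau^2\nabla^2w)+\ell(s,a)+\mathbb E_0\chi(s')\Big].$$

By (6), the minimum of the right side over $\mathcal A_0(s)$ is $\widetilde U+\mathcal L_{\lambda_N}w/N$. For any other action, the right side exceeds this value by at least
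$$\beta\big(\Delta(s,a)-K(1+|x|)/\sqrt N\big)\ge-K'\beta(1+|x|^2)/N,$$
where we used $\Delta(s,a)>0$ and the arithmetic–geometric mean inequality. The last term is negligible. With (5), we obtain

$$\big|\min_a\mathcal RY-\widetilde U\big|\le(\eta+o(1))(N^{-1}+\delta)(1+|x|^2).\tag{9}$$

**Step 5: Stability.** At $k=LN$, Proposition 3.2 and Lemmas A.1 and A.2 give
$$|U_N-G(x)|\le KL^{-1/2}+o(1)(1+|x|^2),$$
with $K$ independent of $L$. Put $\omega_L=KL^{-1/2}+\sup_x|W(L,x)-G(x)|$.

From (8), $|\mathbb E_\theta T|\le K|\theta|$ and Lemma A.1(a),
$$\mathcal R(1+|x'|^2)\le(1+K/N)(1+|x|^2).$$
Coherence gives $|\mathcal RY-\mathcal RY'|\le\mathcal R|Y-Y'|$. Backward induction using (7), (9) and translation invariance therefore shows
$$|U_N-\widetilde U|\le\omega_L+e_k(1+|x|^2),$$
where
$$e_{LN}=\eta+o(1),\qquad e_k=\gamma(1+K/N)e_{k+1}+(\eta+o(1))(N^{-1}+\delta).$$
Thus $e_k\le e^{KL}(L+2)(\eta+o(1))$. Also $|\widetilde U-W|\le\eta+o(1)(1+|x|)$. Letting $N\to\infty$, then $\eta\to0$, and finally $L\to\infty$ proves convergence on every fixed strip. ∎

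### Proof of Theorem 3.5

For $\lambda<\infty$, substitution shows that
$$W_\lambda(\tau,x)=v^\top x+\kappa\int_\tau^\infty e^{-\lambda(r-\tau)}\sum_s\nu_\pi(s)\big|\Sigma_r^{1/2}(\lambda u_s+\Sigma_rv)\big|\,dr$$
is a regular solution. Theorem 3.4 gives the expansion, including the case $\lambda=\infty$. The static expansion follows from (2), Lemma A.1 and the expansions of $c_\pi$ in the proof of Lemma A.2.

Since $\int_0^\infty\Sigma_\tau^{3/2}d\tau=2J^{-1/2}$, the triangle inequality gives
$$\Gamma(0)=\int_0^\infty|\Sigma_\tau^{3/2}v|\,d\tau\ge2\sigma.$$
Equality holds exactly when the vectors $\Sigma_\tau^{3/2}v$ all have the same direction, that is, when $v$ is an eigenvector of $J$.

Now work in an orthonormal eigenbasis of $J$, with eigenvalues $j_1\le\dots\le j_d$. Bounding the Euclidean norm by the $\ell^1$ norm gives $\Gamma(0)\le2\sum_i|v_i|j_i^{-1/2}\le2\sqrt d\,\sigma$.

For the other bound, put $\omega(r)=r\max\{1,\sqrt{r/j_d}\}$. Apply Cauchy–Schwarz with weight $\omega(j_1+\tau)$, and use $\omega(j_1+\tau)\le\omega(j_i+\tau)$:
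$$\Gamma(0)^2\le\int_{j_1}^\infty\frac{dr}{\omega(r)}\;\sum_iv_i^2\int_{j_i}^\infty\frac{\omega(r)}{r^3}\,dr=\Big(2+\log\frac{j_d}{j_1}\Big)\sum_iv_i^2\Big(\frac1{j_i}+\frac1{j_d}\Big).$$
The last sum is at most $2\sigma^2$. ∎

### Proof of Theorem 3.6

Optimal actions depend on one-step increments of $U_N$, which Theorem 3.4 does not control. We first bound these increments and then identify their limit.

Because $T$ is bounded, the laws of $\xi$ under all $\theta$, and their mixtures, have densities between $1/K$ and $K$ relative to the law at $\theta=0$. Standard deviations under these laws are therefore comparable. Also, the first two derivatives of $\theta\mapsto\mathbb E_\theta\psi$ are bounded by $K\operatorname{sd}_0(\psi)$.

**Step 1: Size of the increments.** Let
$$D=\sup_{k,z}\operatorname{sd}_0U_N(k+1,z+T),$$
which is finite for each $N$. Fix $(k,z)$. Let $\mathbf E$ denote expectation when $\theta\sim\mu_{k,z}$ and $\xi_1,\xi_2,\dots$ are independent draws given $\theta$. Put
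$$U^j=U_N\Big(k+j,\;z+\sum_{i\le j}T(\xi_i)\Big),\qquad r_j=U^j-\mathbf E[U^{j+1}\mid\xi_1,\dots,\xi_j].$$
Both are symmetric functions of $\xi_1,\dots,\xi_j$. By (7), (2) and Lemma A.1(a),
$$r_0=\beta\Big(\min_a\mathbf EC(a,\xi_1)-\mathbf E[\delta V^*(\mu')]\Big)+O\big((\beta+D)N^{-1/2}\big).$$
Both terms in the parentheses equal $\mathbf Ec^*(\theta)+O(N^{-1/2})$, by Lemma A.1(a) and Proposition 3.2. Moreover $\beta=O(N^{-1/2})$, and $(k,z)$ was arbitrary. Hence, for all $j$,
$$|r_j|\le K(N^{-1}+DN^{-1/2}).$$

Suppose $\mathbf E\psi(\xi_1)=0$ and $\mathbf E\psi(\xi_1)^2\le1$, and put $\bar\psi_j=j^{-1}\sum_{i\le j}\psi(\xi_i)$. Conditioning on $\theta$ gives $\mathbf E\bar\psi_j^2\le1/j+K/N\le K'/j$ for $j\le N$. Telescoping and exchangeability give, for $n\le N$,

$$\mathbf E[U^1\psi(\xi_1)]=\mathbf E[U^n\bar\psi_n]+\sum_{j=1}^{n-1}\mathbf E[r_j\bar\psi_j].\tag{10}$$

By Proposition 3.2,
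$$U^n=\sqrt N\big(\mathbf E[c^*(\theta)\mid\xi_1,\dots,\xi_n]-c_0\big)+O(1),$$
so its standard deviation is at most $K$. Taking the supremum in (10) over $\psi,k,z$ yields
$$D\le K\big(n^{-1/2}+\sqrt n/N+D\sqrt{n/N}\big).$$
Take $n=\lfloor\epsilon_0N\rfloor$ with $K\sqrt{\epsilon_0}\le1/2$. We obtain

$$D\le KN^{-1/2},\qquad|r_j|\le K/N.\tag{11}$$

**Step 2: Limit of the increments.** Take $(k,z)=(0,z_N)$ and $n=\lfloor\epsilon N\rfloor$, with $0<\epsilon<1$. Let $X_n$ be the value of $x$ after $n$ observations. Applying (10) to the centered coordinates of $T$, and using (11), gives
$$\sqrt N\,\mathbf{Cov}(U^1,T(\xi_1))=\frac Nn\,\Sigma_{n/N}^{-1}\,\mathbf{Cov}(U^n,X_n)+O(\sqrt\epsilon).$$

By Lemma A.1 and the central limit theorem conditional on $\theta$, the vector $X_n$ converges in law, with all moments bounded, to
$$X=\Sigma_\epsilon(Jx+\epsilon\zeta+\sqrt\epsilon Z).$$
Here $\zeta\sim\mathcal N(x,\Sigma_0)$ and $Z\sim\mathcal N(0,I)$ are independent. Thus $X\sim\mathcal N(x,\epsilon\Sigma_\epsilon\Sigma_0)$.

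Theorem 3.4 and Gaussian integration by parts show that the first term on the right converges to
$$\epsilon^{-1}\Sigma_\epsilon^{-1}\operatorname{Cov}(W_\lambda(\epsilon,X),X)=\Sigma_0\,\mathbb E\nabla W_\lambda(\epsilon,X).$$
This tends to $\Sigma_0p$ as $\epsilon\to0$. The predictive density of $\xi_1$, relative to the law at $\theta=0$, tends uniformly to one. Together with (11), this proves

$$\sqrt N\operatorname{Cov}_0(U^1,T)\to\Sigma_0p.\tag{12}$$

**Step 3: Actions.** Define
$$A_N(\theta)=\gamma N(\mathbb E_\theta-\mathbb E_0)U^1,\qquad Z_{N,a}(\theta)=\sqrt N(\mathbb E_\theta-\mathbb E_0)C(a,\xi).$$
By (11), (12) and Taylor's theorem, these differ by $o(1)$ in $L^q(\mu_{0,z_N})$ from $\sqrt N\theta^\top\Sigma_0p$ and $\sqrt N\theta^\top u(a)$, respectively.

The functions $F_{N,a}(l)=\rho_\mu(A_N+lZ_{N,a})$ are convex and uniformly Lipschitz. By Lemma A.1(b), for each real $l$,
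$$F_{N,a}(l)\to F_a(l):=x^\top\Sigma_0p+l\,u(a)^\top x+\kappa\big|\Sigma_0^{1/2}(l\,u(a)+\Sigma_0p)\big|.$$
Since $F_{N,a}(0)$ does not depend on $a$, equation (7) says that the optimal actions are the minimizers of
$$\sqrt N\Delta(a)+\frac{F_{N,a}(\lambda_N)-F_{N,a}(0)}{\lambda_N}.$$
The quotient is bounded, so actions outside $\mathcal A_0$ are eventually excluded.

If $\lambda>0$, the quotient tends to $(F_a(\lambda)-F_a(0))/\lambda$. If $\lambda=0$ and $p\ne0$, then $F_a$ is differentiable at $0$. For any fixed $l>0$, convexity eventually places the quotient between the difference quotients at $-l$ and $l$. It therefore tends to
$$F_a'(0)=u(a)^\top\big(x+\kappa J^{-2}p/|J^{-3/2}p|\big).$$
Finiteness of $\mathcal A$ completes the proof. ∎

### Proof of Corollary 3.7

The function $\mathsf m$ increases strictly from $0$ to $\infty$, so $x^*$ exists and is unique. For $W(\tau,x)=(1+\tau)^{-1/2}F(\sqrt{1+\tau}\,x)$, the equation $\mathcal L_0W=0$ becomes

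$$F''(y)+yF'(y)-F(y)+2\kappa|F'(y)|=0.\tag{13}$$

Define
$$f_b(\zeta)=\zeta+\frac{\varphi(\zeta)-\zeta(1-\Phi(\zeta))}{1-\Phi(b)}.$$
Direct differentiation gives $f_b''+\zeta f_b'-f_b=0$. Also $f_b(b)=\mathsf m(b)$, $f_b'(b)=0$, and $f_b'>0$ on $(b,\infty)$. Set

$$F(y)=\begin{cases}u_-\,f_{x^*-2\kappa}(y-2\kappa),&y\ge x^*,\\-u_+\,f_{-x^*-2\kappa}(-y-2\kappa),&y\le x^*.\end{cases}$$

The two pieces agree at $x^*$ by its definition, and both have derivative zero there. Elsewhere $F'(y)$ has the sign of $x^*-y$, so each piece solves (13). The equation then makes $F''$ continuous at $x^*$.

The functions $F-G$, $F'$, $F''$, $yF''$ and $yF'-F$ are bounded. Hence $W$ is regular, and it equals $W_0$ by uniqueness. Theorem 3.6 with $\operatorname{sgn}p=-\operatorname{sgn}(x-x^*)$ gives the stated criterion. On the stated intervals, $x$ and $x-\kappa\operatorname{sgn}(x-x^*)$ have opposite signs, which proves the last claim. ∎
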